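# Universal Asynchronous Phase Formulas Are Decidable for Guard-Free Polynomial Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous hyperproperties compare executions that run at different speeds. The logic A-HLTL expresses them by quantifying over a *trajectory* that aligns the executions. It was designed for software, but its decision procedures assume finite data. We study nondeterministic, possibly nonterminating programs with unbounded rational variables, polynomial assignments and no guards. For these programs it is undecidable whether a step can leave an observation unchanged. We show that model checking is nevertheless decidable for universally quantified *phase formulas*, which equate polynomial observations of any number of traces, under linear assumptions on the initial values. Whenever such a formula holds, a finite automaton that never reads the data produces the trajectories. We also decide observational determinism for programs with one input stream, even when the outputs of one execution lag unboundedly behind those of the other. The problems are not primitive recursive. A quantifier alternation, a disequation, an equality guard, or a second input stream makes them undecidable.

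## 1 Introduction

Many correctness and security requirements are *hyperproperties* [9]: they constrain several executions together. Examples are observational determinism [23] and the equivalence of a program with its optimized version. HyperLTL [8] compares executions step by step, which is too strict when one execution needs more instructions than another.

Baumeister, Coenen, Bonakdarpour, Finkbeiner and Sánchez [1] therefore introduced Asynchronous HyperLTL (A-HLTL), in which a *trajectory* decides at each instant which executions advance. They proved that model checking is undecidable in general. They also gave algorithms for *phase formulas*, which require executions to pass through the same sequences of observations. These algorithms are for finite-state systems, and [1] ends by posing the problem of verifying infinite-state software.

```
P1:  i = 0, o = 0              P2:  d = -1 - a, o = 0
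     loop                           loop
       i := i + 1                     d := d + 2
       o := i*i - a*i                 t := o + d
                                      o := t
```
**Fig. 1.** A program and its strength-reduced version. The parameter `a` is arbitrary.

Consider the programs in Fig. 1. For equal values of `a`, they assign the same sequence of values to `o`, at different speeds. In A-HLTL,

$$\forall\pi.\forall\pi'.\,\mathsf E.\;(a_\pi=a_{\pi'})\rightarrow\Box(o_\pi=o_{\pi'}),$$

where $\mathsf E$ asks for a trajectory.

The algorithms of [1] locate the steps at which an observation changes and synchronize those steps. With unbounded data, these steps depend on arithmetic coincidences. In Fig. 1, iteration $k+1$ leaves `o` unchanged exactly when $a=2k+1$. In general it is undecidable whether such a coincidence ever occurs. Existing techniques for software search for an alignment together with an invariant [4,7,22], and are not decision procedures.

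In this paper, we give decision procedures for *polynomial programs*. These have finite nondeterministic control, Büchi fairness, rational variables, polynomial assignments and no guards. They are a standard model of algebraic program analysis [18,16]. We prove three results.

1. Model checking is decidable for universally quantified phase formulas over any number of traces, with linear assumptions on the initial values (Theorem 1).
2. If such a formula holds, its trajectories can be produced by a finite automaton that sees only which transitions are taken (Theorem 1). For these programs and formulas, an alignment never needs to inspect the data.
3. Observational determinism is decidable for programs with one input stream, where inputs and outputs are aligned by separate trajectories (Theorem 3). No bound on the lag between the two alignments is assumed.

To our knowledge, these are the first decision procedures for asynchronous hyperproperties of programs with unbounded arithmetic.

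The key observation is that coincidences can be ignored. A trajectory that works for generic data still works when some values happen to be equal. We show that the states from which alignment is possible form an algebraic set, and we use its irreducible components as the states of the automaton.

Two further arguments are needed. First, a trajectory must advance every trace infinitely often, and this liveness condition is not captured by an invariant. We decide it on the finite graph of components. Second, with an input stream, unboundedly many outputs may be waiting to be matched. We compute a threshold beyond which a correct program's outputs no longer depend on its future inputs.

*Organization.* Section 2 fixes notation, and Section 3 presents the formulas with examples. Section 4 contains the algorithms. Section 5 proves undecidability of several extensions and a lower bound. Section 6 discusses related work, and Section 7 concludes. The appendix contains the proofs of Lemmas 2–5.

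## 2 Preliminaries

A *stream* is an infinite word over $\mathbb C^r$. For a finite or infinite word $w$, let $\natural w$ be obtained by replacing each maximal block of equal letters with one letter. Thus $\natural w$ is finite if $w$ is eventually constant.

Two streams are *stuttering equivalent*, written $w\approx w'$, if $\natural w=\natural w'$. Equivalently, both can be cut into infinitely many nonempty constant blocks so that corresponding blocks carry the same value.

**Polynomial programs.** All polynomials have rational coefficients. A *polynomial program* with $d$ variables consists of:

- a finite set of *locations*, some of which are *accepting*;
- a set of *initial* locations, each with a system of linear equations on the variables;
- a finite set of *transitions* $(q,f,q')$, where $f:\mathbb C^d\times\mathbb C^m\to\mathbb C^d$ is a polynomial map.

A *state* is a pair $(q,x)$ of a location and a vector $x\in\mathbb C^d$. The transition $(q,f,q')$ leads from $(q,x)$ to $(q',f(x,z))$ for any tuple $z\in\mathbb Q^m$ of *fresh values*. Fresh values model inputs, secrets and nondeterministic assignments.

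A *run* from a state is an infinite sequence of such steps that visits accepting locations infinitely often. A *trace* is a run from an initial location and a rational solution of its equations. Traces contain only rational values, but complex states are convenient in the proofs.

Since there are no guards, whether a state has a run depends only on its location. We delete all locations without runs. Termination is modeled by an accepting self-loop. A finite Kripke structure is a program with $d=0$. LTL assumptions about locations can be built into a program by taking its product with a Büchi automaton.

An *observation* $g$ assigns to each location a polynomial map $\mathbb C^d\to\mathbb C^r$. It gives a value $g(s)$ for each state $s$ and a stream $g(\rho)$ for each run $\rho$.

**Closed sets.** A subset of $\mathbb C^d$ is *closed* if it is the common zero set of some polynomials with rational coefficients. It is *irreducible* if it is nonempty and is not the union of two proper closed subsets. We use the following standard facts [10,12].

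- **(F1)** Finite unions, intersections and polynomial preimages of closed sets are closed and computable, and inclusion is decidable. Every closed set is the union of finitely many irreducible components, which are computable. There is no infinite strictly descending chain of closed sets.
- **(F2)** The space $\mathbb C^m$ is irreducible. If $C$ is irreducible, so is $C\times\mathbb C^m$.
- **(F3)** For closed $Z$ and a polynomial map $\mu$, the set $\{c\mid\mu(c,z)\in Z\text{ for all }z\in\mathbb Q^m\}$ is closed and computable. It does not change if $z$ ranges over $\mathbb C^m$.

For (F3), substitute $\mu$ into the equations of $Z$ and require every coefficient with respect to $z$ to vanish. The same argument allows fresh values to range over $\mathbb Z$ or $\mathbb R$.

## 3 Asynchronous HyperLTL over Polynomial Programs

### 3.1 Syntax and Semantics

**Phase formulas.** Let the trace variables $\pi_1,\dots,\pi_n$ range over the traces of programs $P_1,\dots,P_n$, which may coincide. An *atom* is an equation $g(\pi_i)=h(\pi_j)$, where $i\ne j$ and $g,h$ are observations. A *universal phase formula* has the form

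$$\forall\pi_1\dots\forall\pi_n.\,\mathsf E.\;\alpha\rightarrow\Box\,\Phi. \tag{1}$$

Here $\alpha$ is a conjunction of linear equations on the initial values of all traces, and $\Phi$ is a conjunction of atoms. As in [1], different pairs of traces may be compared on different observations, and the comparisons may form cycles.

Fix a tuple of runs. A point $p\in\mathbb N^n$ is *valid* if $\Phi$ holds when run $i$ is at position $p(i)$. A *valid path* is a sequence of valid points in which each step adds the indicator vector $1_I$ of a nonempty set $I\subseteq\{1,\dots,n\}$. We say that the traces in $I$ *move*. The sequence of these sets is the trajectory. The path is *fair* if every trace moves infinitely often.

The tuple is *alignable* if a fair valid path starts at $0$. Formula (1) holds if every tuple of traces satisfying $\alpha$ is alignable. For two traces and one atom, this means that the two streams are stuttering equivalent.

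**Input streams.** A program *with an input stream* has a labeling $\lambda$ of its locations by integers and a distinguished tuple $y$ of variables. Each transition either keeps $y$ or *reads*, that is, overwrites $y$ with distinct fresh values. Let $\mathit{in}$ be the observation $(\lambda,y)$. For any observation $\mathit{out}$, the *stream formula* is

$$\forall\pi.\forall\pi'.\;\big(\alpha\wedge\mathsf E\,\Box(\mathit{in}_\pi=\mathit{in}_{\pi'})\big)\rightarrow\mathsf E\,\Box(\mathit{out}_\pi=\mathit{out}_{\pi'}). \tag{2}$$

Each modality has its own trajectory, as in the extensions of A-HLTL in [17,5]. The formula says that traces that satisfy $\alpha$ and have stuttering equivalent inputs have stuttering equivalent outputs.

### 3.2 Examples

*Observational determinism* for low inputs given at the start is formula (1), with $\alpha$ equating the low variables and $\Phi$ equating the low outputs. Secrets are the remaining initial values and the fresh values.

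*Translation validation*, as specified in the compiler case study of [1], is the same formula with $P_1$ the source program and $P_2$ the target program.

*Termination-sensitive noninterference* is obtained by making all locations accepting. The observation is $(0,0)$ before termination and $(1,l)$ afterwards, where $l$ is the low result. If only the final location is accepting, we get the termination-insensitive variant.

*Reactive noninterference and equivalence* are instances of (2). The label $\lambda$ lets the control depend on finite inputs. If $\lambda$ includes a bit that flips at each read, reads are matched one to one. Several output channels are checked one at a time.

## 4 Model-Checking Polynomial Programs

We first describe a *component construction*, which replaces zero tests on data by finite control. We then apply it twice:

1. a *scheduling* construction decides phase formulas;
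2. a *buffering* construction decides stream formulas.

### 4.1 The Component Construction

**Test machines.** A *test machine* has finitely many *types*. Each type $\tau$ has a space $X_\tau=\mathbb C^{d_\tau}$ and finitely many closed subsets of $X_\tau$, called *tests*. A *configuration* is a point of the disjoint union $X$ of these spaces. Its *pattern* consists of its type and the set of tests that contain it.

Each pattern of type $\tau$ has a closed *requirement* $R\subseteq X_\tau$ and finitely many *moves*, which are polynomial maps $\mu:X_\tau\times\mathbb C^m\to X_{\tau'}$. An *exact step* leads from $c$ to $\mu(c,z)$, where $\mu$ is a move of the pattern of $c$ and $z\in\mathbb Q^m$.

**Abstractions.** Let $C\subseteq X_\tau$ be irreducible. The *pattern of $C$* consists of $\tau$ and the tests that contain all of $C$. Let $C^\circ$ be the set of points of $C$ that have exactly this pattern. The set $C\setminus C^\circ$ is a finite union of proper closed subsets of $C$, so it is itself a proper closed subset.

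An *abstraction* is a finite graph whose vertices are irreducible sets, such that every vertex $C$ satisfies two conditions:

- $C$ is contained in the requirement of its pattern.
- For each move $\mu$ of its pattern, $C$ has exactly one edge labeled $\mu$. It leads to a vertex containing $\mu(C\times\mathbb C^m)$.

A walk in an abstraction can be followed from any point of its first vertex, with any fresh values. The configurations then stay inside the vertices of the walk. They may satisfy more tests than their vertices do, so the steps need not be exact. This is how coincidences are ignored.

**Correctness conditions.** Each application specifies a set of *good* configurations, a set of *dead* configurations, and a class of closed walks called *stuck*. The two sets need not be given effectively. We need an algorithm that finds a stuck walk in an abstraction, or reports that there is none, and the following conditions.

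- **(C1)** A configuration outside the requirement of its own pattern is dead.
- **(C2)** If a stuck walk of an abstraction starts at $C$, all points of $C^\circ$ are dead.
- **(C3)** Dead configurations are not good, and exact steps from good configurations lead to good configurations.
- **(C4)** In an abstraction without stuck walks, all points of all vertices are good.

**Lemma 1.** *Under (C1)–(C4), one can compute an abstraction without stuck walks whose vertices cover exactly the good configurations. One can also compute a number $k$ such that every configuration that is not good reaches a dead one in at most $k$ exact steps.*

*Proof.* We construct closed sets $X=Z_0\supsetneq Z_1\supsetneq\cdots$ with the following invariant: every configuration outside $Z_j$ reaches a dead one in at most $j$ exact steps.

Given $Z_j$, compute its irreducible components. For a component $C$, let $R$ be the requirement of its pattern, let $\mu$ range over the moves of its pattern, and put

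$$C^+=C\cap R\cap\bigcap_\mu\{c\mid\mu(c,z)\in Z_j\text{ for all }z\in\mathbb Q^m\}.$$

This set is closed and computable by (F1) and (F3). There are two cases.

*Case 1: $C^+\neq C$ for some component $C$.* Obtain $Z_{j+1}$ by replacing $C$ with $C^+\cup(C\setminus C^\circ)$. Since $C$ is irreducible, this is a proper closed subset of $C$. A removed point lies in $C^\circ\setminus C^+$. It is therefore dead by (C1), or it has an exact step out of $Z_j$. The invariant is preserved.

*Case 2: $C^+=C$ for all components.* Each move of $C$ maps $C\times\mathbb C^m$ into $Z_j$. By (F2), it maps this set into a single component. Choosing one such component for each move gives an abstraction. If a stuck walk starts at some vertex $C$, obtain $Z_{j+1}$ by replacing $C$ with $C\setminus C^\circ$. The invariant is preserved by (C2). If there is no stuck walk, stop and put $k=j$.

Each replacement strictly shrinks the set, because an irreducible component is not covered by a proper closed subset of itself together with the other components. The procedure thus stops by (F1). All points of $Z_k$ are good by (C4). No other point is good, by the invariant and (C3). ∎

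### 4.2 The Scheduling Construction

Fix $P_1,\dots,P_n$ and $\Phi$. We use the fact, which also underlies the finite-state algorithms of [1,5], that taking a valid step is never a mistake.

**Lemma 2.** *Fix a tuple of runs for which the point $0$ is valid.*

1. *If $1_I$ and $1_J$ are valid, so is $1_{I\cup J}$.*
2. *If $1_I$ is valid and a fair valid path starts at $0$, then one starts at $1_I$.*

**The machine.** A configuration contains, for each trace $i$, a *current* state $s_i$ and a *next* state $s_i'$. Its type is the tuple of their $2n$ locations. For each $I\subseteq\{1,\dots,n\}$ there is a test $V_I$. It states that $\Phi$ holds when the traces in $I$ are at their next states and the others are at their current states.

If a pattern lacks $V_\emptyset$, or contains no $V_I$ with $I\neq\emptyset$, its requirement is empty and it has no moves.

Otherwise its requirement is the whole space. Let $I_{\max}$ be the union of all $I$ whose tests are in the pattern. There is one move for each choice of transitions leaving the states $s_i'$ with $i\in I_{\max}$. For these $i$, the move makes $s_i'$ the current state and its successor the next state. Different traces use separate fresh values.

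**Good, dead and stuck.** A *continuation* of a configuration is a tuple whose $i$-th entry is $s_i$ followed by a run from $s_i'$. Validity and alignability apply to continuations as they do to tuples of runs.

- A configuration is *good* if all its continuations are alignable.
- It is *dead* if, for some continuation, no finite valid path from $0$ moves every trace.
- A nonempty closed walk is *stuck* if some trace never moves in it, while every trace that moves takes a transition into an accepting location.

Stuck walks can be found by guessing the set of traces that move and inspecting the strongly connected components of the corresponding subgraph.

**Lemma 3.** *The scheduling machine satisfies (C1)–(C4). In an abstraction without stuck walks, following any continuation of any point of a vertex yields a fair valid path.*

*Example 1.* Let one program repeat $(o,b):=(o+b,\,1-b)$, and let another repeat $o':=o'+1$. Each has a single location. The increments of $o$ alternate between $b$ and $1-b$. Hence the two streams are equivalent exactly when $o=o'$ and $b(1-b)=0$. This set has two components, $b=0$ and $b=1$. In the first, the first program must move alone. In the second, both move. The components supply control information that the locations do not contain.

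A *finite scheduler* is a finite automaton that first reads the initial location and first transition of each trace. It then repeatedly names a nonempty set of traces to move and reads the next transition of each of them. It reads neither variables nor fresh values.

**Theorem 1.** *Let $P_1,\dots,P_n$ be guard-free polynomial programs, and consider a universal phase formula (1).*

1. *The tuples of states from which all tuples of runs are alignable form a computable closed set, for each tuple of locations.*
2. *It is decidable whether the formula holds.*
3. *If it holds, one can compute a finite scheduler that produces a fair valid path for every tuple of traces satisfying $\alpha$.*

*Proof.* By Lemmas 1 and 3, the good configurations form a computable closed set $Z$. A tuple of states has the property in item 1 exactly when every choice of first transitions and fresh values gives a configuration in $Z$. Item 1 follows from (F3).

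Fix initial locations and first transitions. The initial equations and $\alpha$ define a rational affine space. If it is nonempty, parametrize it. The initial configurations are then the values $\iota(z)$ of a polynomial map at rational arguments $z$. By (F3), we can decide whether they all lie in $Z$. This proves item 2.

If they do, the whole complex image of $\iota$ lies in $Z$, and by (F2) it lies in a single vertex of the abstraction. The scheduler starts at this vertex. At each vertex it moves the traces in $I_{\max}$ and follows the edge given by their next transitions. Lemma 3 proves item 3. ∎

Running the programs under the scheduler gives an ordinary product program. The vertices of the abstraction are inductive polynomial invariants of this product, and they imply $\Phi$. Thus every true formula of the form (1) has a proof consisting of a finite product program, polynomial equations, and a check of its cycles.

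### 4.3 The Buffering Construction

In formula (2), the input alignment couples the two traces. We therefore consider one program $P$ with two observations $g$ and $h$ of the same dimension. We ask whether $g(\rho)\approx h(\rho)$ for every trace $\rho$.

Theorem 1 does not answer this question, because the two streams come from the same run. It is natural to store the values of the faster stream until the slower one matches them, but no finite buffer suffices.

*Example 2.* Two programs each read and discard one input per iteration, with reads matched one to one. The first increments its output once per iteration, and the second increments it twice, in two steps. Both produce $0,1,2,\dots$, so (2) holds. After $n$ iterations, the second program is $n$ values ahead.

**A bound on prediction.** A long buffer predicts many future values of the slower stream. The next lemma shows that a sufficiently long prediction determines the entire stream.

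**Lemma 4.** *Given $P$ and an observation $h$, one can compute $B\ge2$ with the following property. Let $s$ be a state such that the words $\natural h(\rho)$, over all runs $\rho$ from $s$, have a common prefix of length $B$. Then $h(\rho)\approx h(\rho')$ for all runs $\rho,\rho'$ from $s$.*

Fix a number $B$ that works for both $g$ and $h$.

**Decoupling.** A configuration is now a triple $(s,u,v)$, where $s$ is a state and $u,v$ are words over $\mathbb C^r$ of length less than $B$. It is *good* if

$$u\,g(\rho)\approx v\,h(\rho)\qquad\text{for all runs }\rho\text{ from }s.$$

It is *decoupled* if $u\,g(\rho)\approx v\,h(\rho')$ for all runs $\rho,\rho'$ from $s$. Decoupled configurations are good.

The decoupled configurations form a computable closed set. Indeed, apply Theorem 1(1) to two copies of $P$ that first display the letters of $u$ and of $v$, respectively, from additional variables.

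**The machine.** The type of $(s,u,v)$ consists of the location of $s$ and the lengths of $u$ and $v$. Put $U=u\,g(s)$ and $V=v\,h(s)$, with positions numbered from $0$. The tests are all equations between two letters of $UV$.

A pattern is handled by the first applicable rule below, where letters count as equal when the corresponding test is in the pattern. Unless stated otherwise, the requirement is the whole space.

1. *Reject.* If $U(0)\ne V(0)$, the requirement is empty and there are no moves.
2. *Shorten.* If a letter of $u$ or $v$ equals the following letter of $U$ or $V$, respectively, the only move deletes the first such letter.
3. *Cancel.* Suppose that $u$ and $v$ are both nonempty. If $U(1)=V(1)$, the only move deletes their first letters. Otherwise the requirement is empty and there are no moves.
4. *Decouple.* If $U$ or $V$ has length $B$, the requirement is the set of decoupled configurations and there are no moves.
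5. *Extend.* For each transition leaving $s$, there is a move to $(s',U,V)$, where $s'$ is the successor of $s$ under that transition.

A configuration is *dead* if it is not good. A closed walk is *stuck* if it meets three conditions:

- it starts at a vertex of rule 5 where $u$ or $v$ is nonempty;
- it has no cancel edge;
- one of its extend edges enters an accepting location.

Such walks can be found by graph search.

**Lemma 5.** *The buffering machine satisfies (C1)–(C4).*

**Theorem 2.** *Given a guard-free polynomial program and observations $g,h$, it is decidable whether $g(\rho)\approx h(\rho)$ for every trace $\rho$.*

*Proof.* By Lemmas 1 and 5, the good configurations form a computable closed set. Use (F3) to check that it contains $(s,\varepsilon,\varepsilon)$ for all initial states $s$. ∎

**Theorem 3.** *Model checking stream formulas (2) is decidable for guard-free polynomial programs with one input stream.*

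*Proof.* We build a product of the two programs. Its locations are the pairs of locations with equal labels. Its initial equations are those of both programs, together with $\alpha$ and $y_\pi=y_{\pi'}$.

A product transition executes a transition of one program, or one transition of each, and must lead to a pair with equal labels. If both programs read, they receive the same fresh values for $y$. If only one reads, it receives the current value of $y$. All other fresh values are independent. These conventions are substitutions into the update polynomials, so no guards are needed.

We require each program to take transitions into its accepting locations infinitely often. A standard finite extension of the control turns this into one Büchi condition.

The traces of the product correspond to the pairs of traces satisfying $\alpha$, together with a fair valid path for $\mathit{in}_\pi=\mathit{in}_{\pi'}$. Let $g$ and $h$ be the output observations of the two components. Along a product trace, their streams are stuttering equivalent to the outputs of $\pi$ and $\pi'$, respectively. Theorem 2 therefore decides (2). ∎

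## 5 Undecidability and Lower-bound Complexity

We now show that several restrictions in Section 4 cannot be dropped. The first item below also explains why we do not try to detect phase changes.

**Theorem 4.** *The following problems are undecidable, even for programs with affine updates and no fresh values:*

1. *deciding whether a given transition leaves a given observation unchanged on some trace;*
2. *model checking $\forall\pi.\exists\pi'.\,\mathsf E\,\Box(o_\pi=o_{\pi'})$;*
3. *model checking $\forall\pi.\forall\pi'.\,\mathsf E\,\Box(o_\pi\neq o_{\pi'})$;*
4. *model checking (1) when transitions may have equality guards;*
5. *model checking (2) when the premise aligns two input streams by separate trajectories.*

*Proof.* Take an instance $(w_i,v_i)_{i\le k}$ of Post's correspondence problem over the digits $\{1,2\}$. Let $\mathrm{val}(w)$ be the value of $w$ in base 3. This map is injective on such words.

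A program $R$ starts with $x=y=0$ and performs one or more updates

$$(x,y):=\big(3^{|w_i|}x+\mathrm{val}(w_i),\;3^{|v_i|}y+\mathrm{val}(v_i)\big).$$

It then exits to its only accepting location, where it loops. It can exit with $x=y$ exactly when the instance has a solution.

For item 1, observe $0$ before the exit and $x-y$ after it.

For items 2 and 3, observe $1$ before the exit and $x-y$ after it, and let $\pi'$ range over $R$. In item 2, let $\pi$ have the single stream $1\,0^\omega$. The formula holds exactly when there is a solution. In item 3, let $\pi$ have the stream $0^\omega$. The formula holds exactly when there is none.

For item 4, guard the exit by $x=y$ and let $\Phi$ be $0=1$.

Item 5 adapts the reduction of [1] and needs no variables. One program chooses a nonempty finite sequence of indices. It displays the indices on the first stream and the concatenation of the corresponding $w_i$ on the second. Blanks separate consecutive symbols, and an end marker follows. The other program does the same with the $v_i$. Their outputs are constantly $0$ and constantly $1$. The formula holds exactly when there is no solution. ∎

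Item 2 contrasts with the finite-state case, where the acceleration construction of [1] decides this formula.

For the lower bound we use the *zeroness problem* for polynomial automata. Given $x_0\in\mathbb Q^d$, polynomial maps $f_1,\dots,f_k$ and a polynomial $\gamma$, it asks whether $\gamma$ vanishes on every vector obtained from $x_0$ by applying the maps. This problem is not primitive recursive [3].

**Theorem 5.** *The problems decided in Theorems 1–3 are not primitive recursive.*

*Proof.* Let a program apply the maps $f_i$ nondeterministically, starting from $x_0$, with all locations accepting. Compare the observation $\gamma$ with the constant observation $0$. For Theorem 3, take the input stream to be constant. The streams are always equivalent exactly when zeroness holds. ∎

## 6 Related Work

A-HLTL and its phase formulas are due to Baumeister et al. [1]. Their admissible formulas also allow Boolean combinations with arbitrary stutter-invariant properties of single traces. We allow such assumptions on control locations only.

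Later work added bounded model checking [17] and a game semantics that is complete for admissible formulas on finite systems [5]. Our rule of moving the largest possible set of traces follows the maximal strategy of [5]. Stuttering HyperLTL [6] has a related decidable fragment for finite systems. Model checking full A-HLTL is equivalent to truth in second-order arithmetic [20].

For infinite-state systems, two lines of work are closest:

- Gutsfeld, Müller-Olm and Ohrem [14] decide asynchronous hyperproperties of pushdown systems under a semantics that keeps the stacks aligned. Their unbounded resource is the stack, and their data are finite.
- Relational verifiers search for alignments using predicates or test executions [4,7,22], and relational program logics can be complete relative to alignment automata and their annotations [19]. These methods allow guards. They do not decide whether a suitable alignment and invariant exist.

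Descending chains of algebraic sets are the basis of decision procedures for polynomial invariants [18], polynomial automata [3] and transducer equivalence [21]. Irreducible components serve as automaton states in the work of Bell and Smertnig [2]. Lemma 1 builds on both ideas. Its additional steps are the treatment of tests by their generic outcome and the refinement along stuck walks, which decides the fairness of trajectories.

For finite transducers on infinite words, equivalence of functions and functionality are decidable [11,13]. The buffering construction follows the classical idea of tracking the delay between two outputs. Here the delayed values come from an infinite domain, and repetitions are invisible. Lemma 4 supplies the bound needed in this setting.

## 7 Conclusion

We have shown that universal phase formulas, and observational determinism with one input stream, are decidable for guard-free polynomial programs. Although phase changes depend on undecidable arithmetic coincidences, every true phase formula of the form (1) has a finite scheduler that ignores the data.

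We have not implemented the algorithms, and we give no upper complexity bound. We also leave open the case of several input streams when each program reads them deterministically, which Theorem 4 does not cover. A decision procedure for that case would extend the theorem of Harju and Karhumäki on multitape automata [15] to polynomial arithmetic.

## A Full Decidability Proofs

### A.1 The Scheduling Construction

*Proof of Lemma 2.* Consider an atom $g(\pi_i)=h(\pi_j)$. Write $g_a$ and $h_b$ for its two sides at positions $a$ and $b$.

For item 1, the coordinates $i,j$ of $1_{I\cup J}$ agree with those of $1_I$ or $1_J$, unless each set contains a different one of $i,j$. In that case, validity of $1_I$, $0$ and $1_J$ gives $g_1=h_0=g_0=h_1$.

For item 2, let $p_0=0,p_1,\dots$ be a fair valid path. Put $e=1_I$ and $q_k=\max(p_k,e)$, taken coordinatewise. If the coordinates $i,j$ of $q_k$ agree with those of $p_k$ or $e$, the atom holds at $q_k$.

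Otherwise, up to symmetry, $p_k(i)>e(i)$, $p_k(j)=0$ and $e(j)=1$. Trace $i$ has then visited all positions up to $p_k(i)$ while trace $j$ stayed at $0$. Hence $g$ is constant on these positions, and

$$g_{p_k(i)}=g_{e(i)}=h_1.$$

So every $q_k$ is valid. Consecutive points differ by a vector of zeros and ones, and $q_0=e$. Removing repetitions gives a fair valid path from $e$. ∎

The proof uses only the sequences of observed values, so Lemma 2 also applies to continuations.

*Proof of Lemma 3.* Every configuration has a continuation, since all locations have runs.

**(C1).** Outside the requirement of its pattern, a configuration has an invalid point $0$ or no valid first step. It is dead in either case.

**(C2).** Let a stuck walk start at $C$, let $S\neq\emptyset$ be the set of traces that do not move in it, and let $c\in C^\circ$. Follow the walk repeatedly from $c$, with all fresh values $0$. This gives runs for the traces outside $S$, since each of them enters an accepting location in every repetition. Choose arbitrary runs from the next states of the traces in $S$. We obtain a continuation of $c$.

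Every vertex is nonempty and lies in its requirement, so it lies in $V_\emptyset$. Consider an atom that links $i\in S$ with $j\notin S$. During the repetitions, $i$ stays at its current state while $j$ visits all its positions. The observation of $j$ in this atom is therefore constant throughout the continuation.

Suppose that a finite valid path from $0$ moves every trace. Consider its first step that moves a trace in $S$, and let $I\subseteq S$ be the set of traces in $S$ moved by this step. We claim that $c\in V_I$:

- Atoms within $S$ hold because the point after this step is valid.
- Atoms between $S$ and its complement hold for the same reason, since their side outside $S$ is constant.
- Atoms outside $S$ hold because $c\in V_\emptyset$.

As $c\in C^\circ$, the test $V_I$ belongs to the pattern of $C$. Thus $I\subseteq I_{\max}$, and the first edge of the walk moves a trace in $S$. This is a contradiction, so $c$ is dead.

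**(C3).** A dead configuration is clearly not good. Let $c$ be good, and let an exact step lead to $c'$. Every continuation of $c'$ is obtained from a continuation of $c$ by moving the traces in $I_{\max}$ once. The point $1_{I_{\max}}$ is valid by Lemma 2(1), and a fair valid path starts there by Lemma 2(2). Hence $c'$ is good.

**(C4).** Take a point of a vertex and any continuation of it. Every vertex has an edge for every choice of next transitions of the traces that it moves. The continuation therefore determines an infinite walk. All configurations along it lie in $V_\emptyset$, so the resulting path is valid.

Suppose that some traces move only finitely often. After they have stopped, some vertex is visited infinitely often. Each remaining trace enters accepting locations infinitely often. Two sufficiently distant visits to this vertex thus enclose a stuck walk, a contradiction. The path is fair. ∎

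### A.2 The Buffering Construction

*Proof of Lemma 4.* Apply Lemmas 1 and 3 to two copies of $P$ and the atom $h(\pi_1)=h(\pi_2)$. Let $k$ be the resulting number, and put $B=k+2$.

Let $s$ satisfy the hypothesis, and suppose that two runs from $s$ have inequivalent streams. Their first two states form a configuration that is not good. At most $k$ exact steps lead from it to a dead configuration. Follow these steps by a continuation that witnesses deadness.

We obtain runs $\sigma,\sigma'$ from $s$ and a path of at most $k$ steps from $0$ to a point $(p,p')$. This path is valid, because both runs start at $s$ and exact steps are valid by Lemma 2(1). No finite valid path from $(p,p')$ moves both traces.

The prefixes of $h(\sigma)$ and $h(\sigma')$ ending at $p$ and $p'$ have the same image under $\natural$, of length at most $k+1$. By hypothesis, $\natural h(\sigma)$ and $\natural h(\sigma')$ have a common prefix of length $k+2$. Both streams therefore leave their current value eventually, and they change to the same new value.

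Move each trace to the last position of its current block, and then move both together. This is a valid path that moves both traces, a contradiction. ∎

*Proof of Lemma 5.*

**(C1).** Under rule 1, the two streams have different first letters. If rule 3 gives an empty requirement, $U$ and $V$ have no adjacent repetitions and have different second letters. In both cases the configuration is not good.

It remains to show that a good configuration handled by rule 4 is decoupled. By symmetry, assume $|U|=B$. Then $u$ is nonempty. As rules 2 and 3 do not apply, $U$ has no adjacent repetitions and $v$ is empty. For every run $\rho$ from $s$, the word $\natural h(\rho)=\natural(u\,g(\rho))$ therefore begins with $U$. Lemma 4 gives

$$u\,g(\rho)\approx h(\rho)\approx h(\rho')$$

for all runs $\rho,\rho'$ from $s$, as required.

**(C2).** Let a stuck walk start at $C$, and let $(s,u,v)\in C^\circ$. By symmetry, assume that $u$ is nonempty. Since rule 5 applies, $v$ is empty and $U$ contains two different letters.

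Follow the walk repeatedly, with all fresh values $0$. This gives a run $\rho$ from $s$. There are no cancellations, so $V$ changes only by appending the next value of $h(\rho)$ or by deleting a repetition. At every return to $C$, the word $V$ has length one. Hence $h(\rho)$ is constant, whereas $u\,g(\rho)$ is not. The configuration is dead.

**(C3).** Dead configurations are not good by definition. Shortening does not change the image of either stream under $\natural$. An exact cancellation removes the first letter of both images. After an extension, the condition for being good is the previous condition restricted to runs that begin with the chosen step. All three moves preserve goodness.

**(C4).** Take a point $(s,u,v)$ of a vertex and a run $\rho$ from $s$. Follow the abstraction, using the next step of $\rho$ at each extend edge. Every equality used by a move holds on its whole vertex. In particular, $U(0)=V(0)$ holds throughout.

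We maintain the following interpretation. Each letter of the current word $U$ represents a nonempty constant block of the original stream $u\,g(\rho)$, and consecutive letters represent consecutive blocks. The same holds for $V$ and $v\,h(\rho)$. Extension adds a block of length one to each side. Shortening merges two adjacent blocks with equal values. Cancellation removes the first block from each side, and these two blocks have equal values.

If the walk ends, it ends at a vertex of rule 4. The current configuration is decoupled, hence good. The remaining streams are thus equivalent, and restoring the cancelled blocks preserves equivalence.

Otherwise the walk is infinite. It contains infinitely many extensions, because the other moves reduce $|u|+|v|$. If it also contains infinitely many cancellations, these cut both streams into infinitely many matching blocks, and we are done.

Finally, suppose that there are only finitely many cancellations. Some vertex $C$ of rule 5 is visited infinitely often after the last one. Since $\rho$ is a run, two suitable visits enclose a closed walk that has no cancellation and enters an accepting location. This walk is not stuck, so both stored words are empty at $C$.

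At every visit to $C$, the uncancelled part read so far therefore consists of one block on each side, and the two blocks have equal values. As there are infinitely many such visits, both remaining streams are constant with the same value. Hence $u\,g(\rho)\approx v\,h(\rho)$. ∎
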